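# Correctness of Grow-Shrink under Faithfulness and Exact Tests: A Proof by Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grow-Shrink (GS) algorithm of Margaritis and Thrun learns a Bayesian network from conditional independence tests. If all variables are observed, the distribution is faithful to the network, and the tests are correct, it recovers the network up to equivalence. It uses $O(n^2+nb^2 2^b)$ tests, where $n$ is the number of variables and $b$ is the size of the largest Markov blanket. We give a short proof of this theorem directly from the product formula that defines a discrete Bayesian network. The proof rests on one observation: two non-adjacent nodes drop out of each other's blankets when the network is cut off after the later of the two. This yields an explicit separating set that justifies both the adjacency tests and the orientation tests. It also closes a gap in the original argument.

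**Keywords:** Bayesian networks, structure learning, Markov blanket, Grow-Shrink algorithm, conditional independence.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one probability table for each node. When the graph is unknown, it can be sought either by optimizing a score or by testing which variables are conditionally independent. Methods of the second kind rule out an edge by finding a set of variables that separates its endpoints. Their cost depends on how widely they must search for that set.

Margaritis and Thrun [MT99] proposed to compute the Markov blanket of every node first, and then to search only the smaller of the two blankets concerned. Their main result is that, for a fully observed faithful network and correct tests, this finds all adjacencies and V-structures, in polynomial time if the blankets have bounded size.

The difficulty lies in the word *smaller*. Two non-adjacent nodes are separated by the parents of one of them, but the algorithm may search the blanket of the other, which need not contain those parents. The argument in [MT99] overlooks this case. It can be repaired with general theorems on d-separation, as we explain in Section 5.

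This paper gives a complete proof that needs none of those theorems. We show that a node's blanket separates it from every other node, and then apply the same fact to an initial segment of the network. Every independence in the proof comes from these two steps. Section 3 treats the computation of blankets, and Section 4 states and proves the main theorem.

## 2 Preliminaries

Let $\mathbf V$ be a set of $n$ observed variables, each with finitely many values. A *Bayesian net* on $\mathbf V$ is a directed acyclic graph $G$ together with a distribution

$$P(\mathbf V)=\prod_{W\in\mathbf V}P\big(W\mid \mathbf{Pa}(W)\big), \tag{1}$$

where $\mathbf{Pa}(W)$ is the set of parents of $W$. We call the factors *tables*. Fix a linear order $<$ on $\mathbf V$ in which parents precede their children. The order is used only in the proof and is unknown to the algorithm.

The *neighbors* of $X$ are its parents and children. Its *blanket* $\mathbf B(X)$ consists of its neighbors and the other parents of its children. Equivalently, $\mathbf B(X)$ is the set of other variables that occur in some table together with $X$. We put $b=\max_X|\mathbf B(X)|$ and write $m$ for the number of edges. A *V-structure* is a configuration $Y\to X\leftarrow Z$ with $Y$ and $Z$ non-adjacent.

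For distinct $X,Y$ and $\mathbf S\subseteq\mathbf V-\{X,Y\}$, we say that $\mathbf S$ *separates* $X$ and $Y$ if they are conditionally independent given $\mathbf S$ under $P$. A *test* asks whether a given set separates a given pair. As in the correctness proofs of [MT99], all tests are answered correctly.

We assume two kinds of dependence:

- **(D1)** No set separates two adjacent nodes.
- **(D2)** If $Y\to X\leftarrow Z$ is a V-structure, no set containing $X$ separates $Y$ and $Z$.

Both are instances of *faithfulness*, the requirement that d-connected variables be dependent [SGS93]. The connecting paths are the edge itself and the V-structure itself. Both assumptions are also used in [MT99].

## 3 The Markov Blanket Algorithm

The following procedure of [MT99] computes the blanket of a node $X$, starting from $\mathbf S=\emptyset$.

1. **[Grow]** As long as some $Y\notin\mathbf S\cup\{X\}$ is not separated from $X$ by $\mathbf S$, add such a $Y$ to $\mathbf S$.
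2. **[Shrink]** As long as some $Y\in\mathbf S$ is separated from $X$ by $\mathbf S-\{Y\}$, delete such a $Y$ from $\mathbf S$. Then return $\mathbf S$.

### Proof of correctness

**Lemma 1.** *In any Bayesian net, distinct nodes $X$ and $Y$ are separated by every set $\mathbf S$ with $\mathbf B(X)\subseteq\mathbf S\subseteq\mathbf V-\{X,Y\}$.*

*Proof.* The tables in which $X$ occurs multiply to a function $f(X,\mathbf S)$, and the other tables do not involve $X$. Summing (1) over the variables outside $\mathbf S\cup\{X,Y\}$ therefore gives

$$P(X,Y,\mathbf S)=f(X,\mathbf S)\,g(Y,\mathbf S)$$

for some function $g$. Given any value of $\mathbf S$ of positive probability, the distribution of $(X,Y)$ is thus a product. ∎

**Proposition.** *Under (D1) and (D2), the procedure with correct tests returns $\mathbf B(X)$.*

*Proof.* When growth stops, $\mathbf S$ contains the neighbors of $X$ by (D1). In particular it contains the children of $X$, so it contains the rest of $\mathbf B(X)$ by (D2).

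As long as $\mathbf S\supseteq\mathbf B(X)$, every $Y\in\mathbf S-\mathbf B(X)$ qualifies for deletion by Lemma 1. No $Y\in\mathbf B(X)$ qualifies: either (D1) applies, or $Y$ is a non-neighbor that shares a child with $X$. That child lies in $\mathbf S-\{Y\}$, so (D2) applies. Hence shrinking deletes exactly the nodes outside $\mathbf B(X)$. ∎

### Timing Analysis

As in [MT99], each phase scans its candidates in repeated passes. The first growing pass adds all neighbors by (D1), the second completes $\mathbf B(X)$ by (D2), and a third adds nothing by Lemma 1. One shrinking pass makes all the deletions, and a second can only confirm this. The procedure therefore makes at most $5n$ tests.

## 4 The GS Algorithm

The plain GS algorithm of [MT99] builds a partially directed graph as follows. Ties are broken arbitrarily.

1. **[Blankets]** Compute every $\mathbf B(X)$ by the procedure of Section 3.
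2. **[Adjacencies]** For each $X$ and each $Y\in\mathbf B(X)$, let $\mathbf T$ be whichever of $\mathbf B(X)-\{Y\}$ and $\mathbf B(Y)-\{X\}$ is smaller. Join $X$ and $Y$ unless some subset of $\mathbf T$ separates them.
3. **[Orientation]** For each $X$ and each ordered pair $Y,Z$ of distinct nodes joined to $X$ but not to each other, let $\mathbf U$ be whichever of $\mathbf B(Y)-\{X,Z\}$ and $\mathbf B(Z)-\{X,Y\}$ is smaller. Direct $Y\to X$ if no set $\mathbf S\cup\{X\}$ with $\mathbf S\subseteq\mathbf U$ separates $Y$ and $Z$.
4. **[Cycle removal]** While there is a directed cycle, remove an arrow that lies on the most such cycles.
5. **[Reversal]** Restore the removed arrows with their directions reversed.
6. **[Propagation]** While some undirected edge has a directed path from one endpoint to the other, give the edge the direction of that path.

**Theorem (Margaritis and Thrun).** *Suppose that the net satisfies (D1) and (D2), as every faithful net does, and that all tests are correct. Then:*

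1. *The output has the same adjacencies and V-structures as $G$, and each of its arrows is an arrow of $G$.*
2. *The algorithm makes $O(n^2+nb^22^b)$ tests. If a test on a data set $\mathbf D$ costs $O(n|\mathbf D|)$, as in [MT99], the running time is $O\big((n^3+n^2b^22^b)\,|\mathbf D|\big)$.*

### Proof of correctness

For distinct nodes $X$ and $Y$, define

$$\mathbf S_{XY}=\{\,W\in\mathbf B(X)-\{Y\}\;:\;W\le\max(X,Y)\,\}.$$

**Lemma 2.** *In any Bayesian net, if $X$ and $Y$ are non-adjacent, then $\mathbf S_{XY}$ separates them. By symmetry, so does $\mathbf S_{YX}$.*

*Proof.* Sum (1) over the nodes after $\max(X,Y)$, starting with the last. When its turn comes, each occurs only in its own table, which sums to 1. The remaining nodes, with their original tables, therefore form a Bayesian net for their marginal distribution.

In this smaller net one of $X,Y$ comes last, so they have no common child. They are also non-adjacent. The blanket of $X$ in the smaller net thus omits $Y$, and so is contained in $\mathbf S_{XY}$. Apply Lemma 1 to that net. ∎

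We now prove part 1 of the theorem. Step 1 is correct by the Proposition.

*Step 2.* If $X$ and $Y$ are adjacent, then $Y\in\mathbf B(X)$, and they are joined by (D1). If they are non-adjacent and the pair is examined, then one of $\mathbf S_{XY}$ and $\mathbf S_{YX}$ is a subset of $\mathbf T$. By Lemma 2 they are not joined.

*Step 3.* By step 2, the triples examined are exactly those in which $Y$ and $Z$ are non-adjacent neighbors of $X$ in $G$.

- If $X>\max(Y,Z)$, then $Y\to X\leftarrow Z$ is a V-structure. By (D2), the triple produces the arrow $Y\to X$.
- If $X<\max(Y,Z)$, the triple is not a V-structure, and $X$ belongs to both $\mathbf S_{YZ}$ and $\mathbf S_{ZY}$ by their definition. One of these sets therefore has the form $\mathbf S\cup\{X\}$ with $\mathbf S\subseteq\mathbf U$. By Lemma 2, the triple produces no arrow.

Since both orders of $Y,Z$ are examined, step 3 directs exactly the edges that belong to V-structures of $G$, and directs them as in $G$.

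*Steps 4–6.* Every arrow so far points forward in the order $<$. There is thus no directed cycle, and steps 4 and 5 do nothing. A path of forward arrows leads forward, so by induction step 6 also directs edges only forward, that is, as in $G$.

The output therefore has the adjacencies of $G$, contains its V-structures, and uses only its arrows. In particular it has no additional V-structure. ∎

### Timing Analysis

Step 1 makes at most $5n^2$ tests. Step 2 examines at most $nb$ pairs and step 3 at most $nb(b-1)$ triples, each with at most $2^b$ tests. The total is at most $5n^2+nb^22^b$, and the bookkeeping takes $O(n)$ time per test.

Steps 4 and 5 amount to one check for cycles. An arrow added in step 6 does not change which nodes can reach which, so one graph search from each node suffices for that step. These searches cost $O(n(n+m))=O(n^3)$. Charging $O(n|\mathbf D|)$ for each test proves part 2. ∎

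The time bound in [MT99] displays the further terms $m^2+nmb$. Since $m\le nb$, the two bounds agree. For bounded $b$ they give $O(n^2)$ tests and $O(n^3|\mathbf D|)$ time.

### Discussion

**Equivalence.** Part 1 is the sense in which [MT99] calls the output equivalent to $G$. Two directed acyclic graphs imply the same conditional independences if and only if they have the same adjacencies and V-structures [VP90]. The algorithm may leave some edges undirected. Every acyclic way of directing them that adds no V-structure is then equivalent to $G$, and $G$ itself is one such completion. This criterion interprets the theorem and plays no part in its proof.

**The original argument.** For step 2, the proof in [MT99] takes $X$ to be the node with the smaller blanket. It asserts that a set containing the parents of $X$ and none of the common children of $X$ and $Y$ separates the pair. Consider a faithful net with edges

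$$X\to W\to Y,\qquad Q\to Y,\qquad X\to C\leftarrow Y.$$

Here $\mathbf B(X)=\{W,Y,C\}$ and $\mathbf B(Y)=\{X,W,Q,C\}$, so step 2 searches the subsets of $\{W,C\}$. The empty set meets the stated condition, but it does not separate $X$ and $Y$, because of the path through $W$. The parent set $\{W,Q\}$ of $Y$ does separate them, but step 2 never tests it. Neither does step 3 when it examines the triple with middle node $W$. With the order $X<W<Q<Y<C$, Lemma 2 gives $\mathbf S_{XY}=\{W\}$, which is a candidate in both steps.

**Scope.** Like the original correctness result, the theorem concerns the plain algorithm with correct tests. We make no claim about erroneous tests or about the randomized variant in [MT99]. The NP-completeness result in the appendix of that report concerns the repair of cycles caused by such errors, and is not needed here.

## 5 Discussion and Related Work

The algorithm and the theorem are due to Margaritis and Thrun [MT99]; see also [Mar03]. Our Proposition and our count of tests follow their reasoning. What we replace is the justification of steps 2 and 3.

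The ingredients of Lemmas 1 and 2 are classical. Lemma 1 is the Markov blanket property [Pea88]. The closest earlier idea is that of Lauritzen, Dawid, Larsen and Leimer [LDLL90], who restrict the product formula to a set closed under taking parents and read independences from the resulting moral graph. Lemma 2 is a special case of that method. Restriction to ancestors is also standard in the search for d-separators [AC96, TPP98, CP19]. We claim no novelty for these facts. Our contribution is to reduce the analysis of GS to this one elementary case.

Later work has restated and extended the fact that separators can be found inside a blanket. Mokhtarian et al. [MAGK21] state the adjacency criterion of step 2 as a lemma and credit it to Margaritis and Thrun. Xie and Geng [XG08] prove a general theorem that confines the search for a d-separator to one side of a decomposition of the graph. Xie et al. [XLW+24] derive from it a blanket criterion that allows latent variables. Schubert et al. [SACM26] observe, for another local algorithm, that restricting the search to possible parents can discard the only separator available in a blanket.

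A complete proof of the GS theorem assembled from these results uses the blanket property and four further facts:

1. Non-adjacent nodes have a d-separator.
2. Such a separator can be found within either node's blanket.
3. Every d-separator of two non-adjacent neighbors of $X$ contains $X$, unless the three nodes form a V-structure at $X$.
4. D-separation implies conditional independence.

In our proof, one summation in Lemma 2 does the work of facts 1, 2 and 4. Fact 3 is replaced by the comparison $X<\max(Y,Z)$, which puts $X$ in the separator by definition. No moral graph is constructed, and no path has to be shown to be blocked.

Assumptions (D1) and (D2) are adjacency-faithfulness and the collider half of orientation-faithfulness, in the terminology of [RSZ06]. Modified blanket algorithms that tolerate violations of (D1) appear in [MGM21, LKP26]. Other ways of passing from blankets to a graph appear in [PE08, MAGK21], the latter with a better bound on the number of tests. Those results concern different algorithms.

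## 6 Conclusion

For a fully observed discrete network satisfying (D1) and (D2), and with correct tests, we have derived the correctness and running time of the GS algorithm from the product formula. The algorithm may search either of two blankets because each contains a separator, namely its members that precede the later of the two nodes. A common neighbor of the two nodes belongs to that separator exactly when it is not their common child, which is what the orientation step detects.

## References

[AC96] S. Acid and L. M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. In *Uncertainty in Artificial Intelligence*, 1996.

[CP19] V. Cohen and A. Parmentier. Two generalizations of Markov blankets. arXiv:1903.03538, 2019.

[LDLL90] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

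[LKP26] L. K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

[MAGK21] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

[Mar03] D. Margaritis. *Learning Bayesian Network Model Structure from Data*. PhD thesis, CMU-CS-03-153, Carnegie Mellon University, 2003.

[MGM21] A. Marx, A. Gretton, and J. M. Mooij. A weaker faithfulness assumption based on triple interactions. In *Uncertainty in Artificial Intelligence*, 2021.

[MT99] D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. Technical Report CMU-CS-99-134, Carnegie Mellon University, 1999.

[PE08] J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

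[Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[RSZ06] J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *Uncertainty in Artificial Intelligence*, 2006.

[SACM26] M. Schubert, T. Aslanidis, T. Claassen, and S. Magliacane. Integrating background knowledge for scalable causal discovery. arXiv:2607.10456, 2026.

[SGS93] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer-Verlag, 1993.

[TPP98] J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical Report R-254, University of California, Los Angeles, 1998.

[VP90] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, pages 220–227, 1990.

[XG08] X. Xie and Z. Geng. A recursive method for structural learning of directed acyclic graphs. *Journal of Machine Learning Research*, 9:459–483, 2008.

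[XLW+24] F. Xie, Z. Li, P. Wu, Y. Zeng, C. Liu, and Z. Geng. Local causal structure learning in the presence of latent variables. In *International Conference on Machine Learning*, 2024. arXiv:2405.16225.
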